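# Lifted Cycle Inequalities for the Asymmetric Traveling Salesman Problem: Universal on Faces, Ineffective under Cloning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lifted cycle inequalities, studied by Balas and Fischetti, define a large family of facets of the asymmetric traveling salesman (ATS) polytope. We show that the power of this family ranges between two extremes. (i) If one node of an $n$-node problem is replaced by a forced path of $O(n)$ nodes, the simultaneous liftings of a single cycle inequality, together with nonnegativity and the degree equations, describe the original polytope completely. The sequential liftings imply every valid inequality with 0-1 coefficients whose support avoids that node. (ii) Every set partitioning problem embeds in a face on which each valid inequality $cy\ge c_0$ with integer data between $0$ and $W$ is implied by one sequentially lifted cycle inequality. The number of nodes is proportional to $W$ times the number of nonzeros. Consequently, some sequentially lifted cycle inequalities need sum-of-squares derivations of linear degree. (iii) Any point of the subtour elimination polytope, spread uniformly over sufficiently many clones of each node, satisfies all sequentially lifted cycle inequalities. Hence these inequalities, taken without clique lifting, leave the worst-case integrality ratio for metric costs unchanged.

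## 1 Introduction

A tour cannot contain all the arcs of a shorter cycle. Grötschel and Padberg [10] strengthened the corresponding inequality by lifting the chords of the cycle one at a time. Balas and Fischetti [3] studied the resulting facets systematically. They determined which sets of chords can receive the coefficient 2, described the remaining coefficients for the shell, fork and curtain inequalities, and proved that the family has unbounded Chvátal rank. Their method for transferring facets to the symmetric polytope was developed further in [1]. They also observed that lifting the chords simultaneously gives a larger family, which includes the subtour elimination inequalities.

We ask how far the description of the coefficients can be extended, and how much would be gained by separating the whole family exactly. Our answers are as follows.

- (i) The *simultaneous* liftings of one cycle contain the entire ATS polytope. Once a node is replaced by a forced path of linear length, every nontrivial facet of the original polytope is induced by one of them (Theorem 3.1).
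- (ii) The *sequential* liftings, although their coefficients are 0, 1 or 2, imply on suitable faces all valid inequalities of all set partitioning problems. The number of nodes needed is pseudopolynomial (Theorem 4.1). Some sequential liftings require sum-of-squares degree $\Omega(n)$ (Corollary 4.3).
- (iii) Nevertheless, adding all sequential liftings of all cycles to the subtour relaxation does not reduce its worst-case integrality ratio for metric costs (Theorem 5.1, Corollary 5.2). This statement does not cover simultaneous liftings with fractional coefficients, or the clique liftings of [2].

The closest predecessor of (i) and (ii) is the theorem of Billera and Sarangarajan [4] that every 0-1 polytope is affinely equivalent to a face of an ATS polytope. That theorem does not identify the facets that cut out the face. To our knowledge, it was not known that the liftings of a single cycle could suffice. Regarding (iii), Goemans [8] compared classes of symmetric inequalities by their worst-case strength, and integrality ratios of the ATS problem under lift-and-project were bounded from below in [6, 14].

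Let $G=(N,A)$ be a complete digraph with $|N|\ge3$. We use the notation $x(F)$, $\delta^+(S)$, $\delta^-(S)$, $\gamma(S)$ of [3]. Let $P$ be the convex hull of the tours, and $\tilde P$ the convex hull of their subsets. The *subtour elimination polytope* $P_{\rm sub}$ consists of the nonnegative solutions of the degree equations that satisfy $x(\delta^+(S))\ge1$ for $\emptyset\ne S\ne N$. For a spanning subgraph $H$, let $P_{\rm sub}(H)$ be its face on which the arcs outside $H$ vanish. A *path system* on $S$ is the arc set of a partition of $S$ into directed paths, single nodes being allowed.

Let $C$ be a directed cycle with node set $S\ne N$. A *lifting* of $C$ is an inequality
$$\alpha x\le |C|-1$$
that is valid for $\tilde P$ and has $\alpha\ge0$, $\alpha=1$ on $C$, and $\alpha=0$ outside $\gamma(S)$. Validity means that every path system on $S$ satisfies it. The lifting is *simultaneous* if it defines a facet of $\tilde P$. It is *sequential* if the chords can be ordered so that each has the largest coefficient that preserves validity while the later chords are fixed at zero. The sequential liftings are the *lifted cycle inequalities* of [3]. We recall their basic properties.

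**Theorem 1.1** (see [10] and [3, Section 1]) *A sequential lifting has coefficients in $\{0,1,2\}$ and defines a facet of $\tilde P$. If $|C|\le|N|-3$, it also defines a facet of $P$.*

Section 2 builds the gadget behind (i) and (ii). Sections 3 and 4 prove these two results. Section 5, which can be read independently, proves (iii).

## 2 Switches and Relays

We construct a digraph that can be covered by paths in two ways, and in which any mixture of the two creates many path ends. It combines the three-node gadget of Karp [11] with the use of highly connected graphs to enforce consistency. The latter idea is familiar from Papadimitriou and Yannakakis [12], and a related device was recently applied to comb separation in [7].

A *switch* $q$ has three nodes $q^-,q^0,q^+$ and four *inner* arcs. The arcs $(q^-,q^0)$, $(q^0,q^+)$ are *forward*, and their reverses are *backward*. No other arc meets $q^0$ or joins $q^-$ and $q^+$. The remaining arcs at $q$ pass through four *ports*. The two forward ports are for arcs entering $q^-$ and for arcs leaving $q^+$. The two backward ports are for arcs entering $q^+$ and for arcs leaving $q^-$.

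Given a path system $F$ and a node set $U$, put
$$\varphi(U):=\sum_{u\in U}\bigl(2-\deg_F(u)\bigr).$$
On the whole node set, $\varphi$ is twice the number of paths. We colour ports and switches as follows.

- A forward port is *white* if $F$ uses it, and *black* otherwise.
- A backward port is *black* if $F$ uses it, and *white* otherwise.
- A switch is *white* if $F$ contains one of its forward inner arcs, and *black* otherwise.

A *conflict* is a port whose colour differs from that of its switch.

**Lemma 2.1** *A switch $q$ has at most $\varphi(q)$ conflicts. If $q$ is black and no arc of $F$ leaves $q^+$, it has at most $\varphi(q)-2$.*

**Proof.** Suppose $F$ uses $i$ inner arcs, $f$ forward ports and $b$ backward ports of $q$. Then $\varphi(q)=6-2i-f-b$.

A white switch has $2-f+b=\varphi(q)-2(2-i-b)$ conflicts. If $(q^-,q^0)\in F$, then $F$ uses neither backward inner arc, nor the port leaving $q^-$. Moreover, $(q^0,q^+)$ and the port entering $q^+$ exclude each other. Thus $i+b\le2$. The case $(q^0,q^+)\in F$ is symmetric.

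A black switch has $2-b+f=\varphi(q)-2(2-i-f)$ conflicts. Each arc counted by $i+f$ enters $q^-$ or leaves $q^+$. Hence $i+f\le2$, and $i+f\le1$ if no arc leaves $q^+$. $\square$

**Lemma 2.2** *For every $t$ there is an undirected graph with $O(t)$ vertices, maximum degree at most 3, and $t$ marked vertices of degree 1, with the following property. If the vertices are coloured black and white, and $w$ marks are white, then at least $\min\{w,t-w\}$ edges are bichromatic.*

**Proof.** Valiant [13] showed that there are digraphs with $t$ inputs, $t$ outputs and $O(t)$ arcs in which any $r$ inputs are joined to any $r$ outputs by $r$ vertex-disjoint paths. Take such a *superconcentrator* and ignore directions. For each $i$, add a vertex adjacent to input $i$, to output $i$, and to a new pendant mark. Replace each vertex of degree $d>3$ by a path of $d$ vertices, each taking one of its edges.

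Any two disjoint sets of $r$ marks are now joined by $r$ disjoint paths. A path from a white mark to a black mark contains a bichromatic edge. $\square$

For $t\ge1$ and $\ell\ge0$ we define the *relay* $R(t,\ell)$ in three steps.

First, take the graph $\Gamma_0$ of Lemma 2.2 with $2t+2+8\ell$ marks. Call two marks *forward terminals* and $2t$ others *backward terminals*. Divide the rest into $\ell$ groups of eight. Make each group the set of leaves of a new tree, whose root has four children with two leaves each. The roots are called *special*. Replace every edge not incident with a root by a path of three edges.

Second, label the edges forward or backward so that:

- each vertex meets at most two edges with the same label;
- the edge at a forward terminal is backward, and the edge at a backward terminal is forward;
- both labels occur on each of the three-edge paths.

To do so, label the edges at the roots, then the remaining edges at the other old vertices, and finally the middle edges. These other old vertices have degree at most 3 and are pairwise nonadjacent, so the choices do not interfere.

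Every cycle contains a whole three-edge path. Hence the edges of each label form disjoint paths, with the terminals of that label isolated. Add forward edges to obtain a Hamiltonian path between the forward terminals. Add backward edges to obtain a partition of the vertices into $t$ paths whose ends are the $2t$ backward terminals. Call the resulting multigraph $\Gamma$, and orient these $t+1$ paths.

Third, replace each vertex by a switch. Replace a forward edge from $q$ to $q'$ by the *forward link* $(q^+,q'^-)$, and a backward edge from $q$ to $q'$ by the *backward link* $(q^-,q'^+)$.

The relay has $O(t+\ell)$ nodes. Its forward arcs form one Hamiltonian path, and its backward arcs form a partition into $t$ paths. Each terminal has one *open* port, which carries no link. Every other port carries exactly one link.

**Proposition 2.3** *Let $F$ be a path system in a digraph containing a relay $R$, and suppose that all other arcs meet $R$ only at open ports. Then at least one of the following holds.*

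*(a) $\varphi(R)$ is at least the number of black open ports.*

*(b) $\varphi(R)$ is at least the number of white open ports plus four times the number of white special switches. Furthermore, $\varphi(R)\ge5$ if there are a white special switch $s$ and a switch $q\ne s$ such that no arc of $F$ leaves $q^+$.*

**Proof.** The two ports of a link have the same colour, so each bichromatic edge of $\Gamma$ gives a conflict. By Lemma 2.1, $\varphi(R)$ is at least the number of bichromatic edges plus the number of conflicts at open ports.

Suppose that at most half the marks are black. Then the subdivision of $\Gamma_0$ has at least as many bichromatic edges as there are black marks. Each black open port is a conflict or belongs to a black terminal. This gives (a).

Otherwise the subdivision of $\Gamma_0$ has at least as many bichromatic edges as there are white marks. Each white open port is a conflict or belongs to a white terminal. In a tree with a white root, a black child contributes a bichromatic edge. A white child contributes, for each of its two leaves, a white mark or a bichromatic edge on the way to that leaf. So the tree contributes at least four plus its number of white children. This proves the first part of (b).

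For the second part we may assume that all four neighbours of $s$ are black. If $q$ is black, Lemma 2.1 improves our count by 2. If $q$ is white, the set of white switches other than $s$ is nonempty. Since $\Gamma$ is connected, some edge leaves this set. That edge does not meet $s$, so it is bichromatic and distinct from the four bichromatic edges at $s$. $\square$

## 3 The Liftings of a Single Cycle

To *elongate* a node $h$, attach to it a directed path of new nodes, and move the tails of the arcs $(h,v)$, $v\in N\setminus\{h\}$, to the last node of that path. A vector $x$ then corresponds to a vector $\hat x$ on the enlarged complete digraph. It agrees with $x$ on the old and moved arcs, and equals 1 on the path and 0 elsewhere.

The tours of the original digraph correspond to the tours containing the path. Also, $x\in P_{\rm sub}$ if and only if $\hat x$ lies in the enlarged subtour elimination polytope. Indeed, a cut that splits the path is crossed by an arc of value 1, and the degree equations give a cut the same value in both directions.

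**Theorem 3.1** *For any $h\in N$ there are an elongation of $h$ by $O(|N|)$ nodes, and a cycle $C$ through all but three nodes of the enlarged digraph, with the following properties. Here $x$ ranges over the nonnegative solutions of the degree equations on $N$.*

*(a) $x\in P$ if and only if $\hat x$ satisfies all simultaneous liftings of $C$.*

*(b) Let $x(E)\le\rho$ be valid for $P$, where $E\subseteq\gamma(N\setminus\{h\})$ and $\rho\le|N|-3$ is an integer. Then some sequential lifting of $C$ satisfies*
$$\alpha\hat x-(|C|-1)\ \ge\ x(E)-\rho\qquad\text{for all such }x.$$

The bound on $\rho$ excludes only trivial cases, since the degree equations imply $x(\gamma(N\setminus\{h\}))=|N|-2$. By (a), every facet of $P$ other than a nonnegativity facet is induced by a single simultaneous lifting of $C$.

We begin with the construction. Write $V:=N\setminus\{h\}=\{1,\dots,n\}$. Take a relay $R=R(n,n)$ with $|R|$ nodes and backward paths $B_1,\dots,B_n$, and three further nodes $h_1,h_2,z$. The elongating path visits $h,h_1,h_2$, follows the forward path of $R$, and ends at $z$. Let $C'$ be the cycle
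$$1,\ B_1,\ 2,\ B_2,\ \dots,\ n,\ B_n,\ 1,$$
and obtain $C$ by inserting $z$ after node 1. The one arc of $C'\setminus C$ is the *bypass*. The node set $S$ of $C$ has $k:=n+|R|+1$ elements.

Let $\pi\in[0,1]^{\gamma(V)}$ and $0\le\pi_0\le n-1$ be such that $\pi(F)\le\pi_0$ for every path system $F$ on $V$. Put $r:=n-1-\pi_0$. Choose numbers $\theta_q\in[0,1]$ for the special switches with sum $r$, and put $\theta_q:=0$ for the other switches. Define a coefficient vector $\beta$ as follows.

- On $\gamma(V)$, $\beta=\pi$.
- The arcs of $R$ and $C'$ have coefficient 1, except that $(q^-,q^0)$ has coefficient $1+\theta_q$. This is a *bonus arc* if $\theta_q>0$.
- The *hub arcs* have coefficient 1. They are the arcs $(z,v)$ with $v\in S\setminus\{z\}$, the arcs $(u,z)$ with $u\in V$, and the arcs $(q^+,z)$ with $\theta_q=0$.
- All other arcs have coefficient 0.

In particular $\beta=1$ on $C$. The last switch on the forward path is not special, so $\beta\hat x=\pi x+(|R|-1)+r+2$. Equivalently,
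$$\beta\hat x-(k-1)=\pi x-\pi_0. \tag{1}$$

**Lemma 3.2** *The inequality $\beta x\le k-1$ is a lifting of $C$.*

**Proof.** Let $F$ be a path system on $S$. We may assume that it lies in the support of $\beta$. Delete $z$ and its $d\le2$ arcs, leaving a path system $F'$ with $p$ paths. Apply Proposition 2.3 to $F'$ in the support digraph with $z$ deleted.

*Case (a).* Let $c$ arcs of $F'$ join $R$ and $V$. They use $c$ open backward ports, and the two open forward ports are unused. Thus $\varphi(R)\ge c+2$. The number of arcs of $F'$ meeting $R$ is
$$\tfrac12\bigl(2|R|-\varphi(R)+c\bigr)\le|R|-1.$$
Hence $\beta(F)\le\pi_0+(|R|-1)+r+2=k-1$.

*Case (b).* Let $F$ contain $j$ bonus arcs. Then
$$\beta(F)\le|F|+j=(k-1-p)+d+j.$$
If $j=0$ we are done, as $|F|\le k-1$. Otherwise we need $p\ge j+d$. Each bonus arc of $F$ lies in a white special switch, so $2p\ge\varphi(R)\ge4j$. This suffices unless $j=1$ and $d=2$.

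In that case let $(u,z)\in F$, so that no arc of $F'$ leaves $u$. If $u\in V$, then $\varphi(V)\ge1$. If $u=q^+$, then $\theta_q=0$, and the second part of (b) gives $\varphi(R)\ge5$. Either way $2p\ge5$, so $p\ge3$. $\square$

A lifting with integer coefficients need not be dominated by a sequential one. A chord intended to receive 1 may receive 2 and force later coefficients to 0. The hub arcs are there to prevent this.

**Lemma 3.3** *Suppose that $\pi$ and $\theta$ are 0-1 vectors and $r\ge1$. Then some sequential lifting of $C$ agrees with $\beta$ on the support of $\beta$.*

**Proof.** We lift the chords in the support first. Suppose that all earlier chords have received their $\beta$-values. By Lemma 3.2, the next chord receives at least its $\beta$-value. It receives exactly that value if it has a *witness*: a path system of $\beta$-value $k-1$ that contains it and otherwise uses only $C$ and earlier chords.

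A Hamiltonian path of $S$ with unit coefficients has value $k-1$. So does a partition of $S$ into two paths with one bonus arc and otherwise unit coefficients. We use the following order and witnesses.

1. *The bonus arcs.* For $(q^-,q^0)$, take this arc together with the path left by deleting its two ends from $C$.

2. *The arc $(z,s^-)$, for one switch $s$ with $\theta_s=1$.* One path follows $C$ from the successor of $s^-$ to $z$, then visits $s^-,s^0$. The other follows $C$ from the successor of $z$ to $s^+$.

3. *The bypass.* Start with $(z,s^-)$ and follow $C'$ to $s^0$.

4. *The other hub arcs not in $C$.* Each extends a Hamiltonian path of $C'$ to one of $S$.

5. *The other forward inner arcs, and the arcs with $\pi=1$.* For $(q^0,q^+)$ with $\theta_q=1$, take the path $q^-,q^0,q^+$ together with the rest of $C$.

   For any other such arc $(u,v)$, partition $S\setminus\{z\}$ into two paths. The first follows $C'$ from the successor of $v$ to $u$, then goes to $v$. The second follows $C'$ from the successor of $u$ to the predecessor of $v$. Either $v\in V$, or one of $v$ and its predecessor is a node $q^+$ with $\theta_q=0$. So the two paths can be joined through $z$ by hub arcs.

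6. *The forward links $(q^+,q'^-)$.* Suppose $\theta_{q'}=1$. Delete the switch $q'$ from $C$, cut the remaining path after $q^+$, and append $q'^-,q'^0,q'^+$ to the first part. This gives two paths with one bonus arc. If $\theta_{q'}=0$, do the same with $C'$, and join $q'^+$ through $z$ to the second part.

The remaining chords are lifted in any order. $\square$

**Proof of Theorem 3.1.** (a) Necessity is clear. For sufficiency, take any inequality valid for $P$. As in the canonical form of [2], use the degree equations to cancel its coefficients at $h$. Add a multiple of the equation $x(\gamma(V))=n-1$ to make the other coefficients nonnegative, and scale them into $[0,1]$. With the least valid right-hand side we obtain $\pi x\le\pi_0$, where $0\le\pi_0\le n-1$. Every path system on $V$ extends to a tour, so it satisfies this inequality. By (1), it suffices to show that $\beta\hat x\le k-1$.

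The inequality $\beta x\le k-1$ is valid for the full-dimensional polytope $\tilde P$ and is tight at the $k$ paths $C\setminus\{e\}$, $e\in C$. It is therefore a nonnegative combination of facet inequalities that are tight at all these paths.

Consider one of these that is not a nonnegativity constraint. By monotonicity it has nonnegative coefficients and a positive right-hand side. Tightness makes its coefficients on $C$ equal, so after scaling they are 1 and the right-hand side is $k-1$. Any arc outside $\gamma(S)$ can be added to some $C\setminus\{e\}$ without leaving $\tilde P$, so its coefficient is 0. Thus the inequality is a simultaneous lifting of $C$, and (a) follows.

(b) Let $\pi$ be the incidence vector of $E$, and let $\pi_0=\rho$. Then $r$ is a positive integer and $\theta$ can be chosen 0-1. Lemma 3.3 gives a sequential lifting with $\alpha\ge\beta$. Now apply (1). $\square$

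If $E$ is maximal subject to the validity of $x(E)\le\rho$, the proof shows that $\alpha$ restricted to $\gamma(V)$ is exactly the incidence vector of $E$. Thus the chords with coefficient 2 obey the simple rule of [3], but every maximal pattern of this kind occurs among the coefficients 0 and 1, on a constant fraction of the nodes.

## 4 Sequential Lifting and Set Partitioning

A second use of relays removes the restriction to 0-1 coefficients. Let $M$ be a 0-1 matrix with $\nu$ columns, $\mu$ nonzero entries, and no zero row or column. Put $X:=\{y\ge0: My=\mathbf 1\}$.

**Theorem 4.1** *For every integer $W\ge1$ there are a digraph $H$ with $O(W\mu)$ nodes, an affine bijection $\xi:X\to P_{\rm sub}(H)$, and a cycle $C$ of the complete digraph through all but three of these nodes, such that:*

*(a) Each coordinate of $\xi(y)$ is $0$, $1$, $y_j$ or $1-y_j$ for some $j$. The integer points of $X$ correspond to the tours of $H$.*

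*(b) Let $cy\ge c_0$ hold for all integer points of $X$, where $c\in\{0,\dots,W\}^\nu$ and $c_0\in\{1,\dots,W\}$. Then some sequential lifting of $C$ satisfies*
$$\alpha\,\xi(y)-(|C|-1)\ \ge\ c_0-cy\qquad\text{for all }y\in X.$$

**Proof.** Create $W$ nodes, called *checkpoints*, for each row. For a column $j$ with $d_j$ ones, take a relay $R_j=R(Wd_j+W+1,\,0)$. Join its backward paths end to start into one *backward route*. Make $W$ of the joints direct arcs, called *toll arcs*. Let each of the other $Wd_j$ joints pass through one checkpoint, so that the route visits exactly the checkpoints of the rows with $M_{ij}=1$.

Add nodes $g_0,\dots,g_\nu,h$. Join $g_{j-1}$ to the first nodes of the forward path and of the backward route of $R_j$, and join their last nodes to $g_j$. Add $(g_\nu,h)$ and $(h,g_0)$. Call this digraph $H_0$. Each port now carries exactly one arc.

(a) Let $x\in P_{\rm sub}(H_0)$. The four inner arcs of a switch have total value 2, so each of its two 2-cycles has value exactly 1. The degree equations then give a common value to its backward inner arcs and backward ports, and the complementary value to the forward ones. The links carry this value through the relay. So the backward route of $R_j$ has a constant value $y_j$, and the forward path has value $1-y_j$. The degree equations at the checkpoints say that $My=\mathbf 1$.

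Conversely, $y\in X$ defines in this way a nonnegative solution $x$ of the degree equations. This $x$ is a convex combination of cycles, or closed walks repeating checkpoints, each obtained by choosing one of the two routes in every relay. Each of them visits all nodes other than checkpoints. Hence every cut separating two such nodes has value at least 1. In any other cut, one side consists of checkpoints only. These are pairwise nonadjacent, so the value of the cut is their number. Thus $x\in P_{\rm sub}(H_0)$, and $x$ is a tour exactly when $y$ is integral.

Let $H$ be obtained from $H_0$ by the elongation of $h$ in Theorem 3.1. Let $C$ be the cycle given there, and put $\xi(y):=\hat x$.

(b) Let $V$ be the node set of $H_0-h$. Obtain $E$ from the arcs of $H_0-h$ by deleting $c_j$ toll arcs of each $R_j$. Consider a path system $F\subseteq E$ on $V$ with $p$ paths.

Set $\bar y_j:=0$ if alternative (a) of Proposition 2.3 holds for $R_j$, and $\bar y_j:=1$ otherwise. For a port $e$, let $f_e\in\{0,1\}$ indicate whether $F$ uses it. In both cases
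$$\varphi(R_j)\ge\sum_e|f_e-\bar y_j|,$$
where $e$ ranges over the open backward ports of $R_j$.

The two ports of a deleted toll arc contribute $2\bar y_j$. Next let $u$ be a checkpoint of row $i$, and for $M_{ij}=1$ let $e(j)$ be the port leading from $R_j$ to $u$. These ports and the missing indegree of $u$ together contribute
$$\sum_{j:M_{ij}=1}|f_{e(j)}-\bar y_j|+\Bigl(1-\sum_{j:M_{ij}=1}f_{e(j)}\Bigr)\ \ge\ |1-(M\bar y)_i|.$$
The same holds for the arcs leaving $u$. Finally, no arc of $F$ enters $g_0$ or leaves $g_\nu$. These contributions to $\varphi(V)=2p$ are disjoint, so
$$p\ \ge\ 1+c\bar y+W\sum_i|1-(M\bar y)_i|\ \ge\ 1+c_0.$$
The last step uses the validity of $cy\ge c_0$ if $M\bar y=\mathbf 1$, and $W\ge c_0$ otherwise.

Hence $x(E)\le\rho:=|V|-1-c_0$ is valid for all tours on $V\cup\{h\}$. At the point $x$ corresponding to $y\in X$ we have $x(E)=|V|-1-cy$. Theorem 3.1(b) completes the proof. $\square$

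**Corollary 4.2** *(a) For every $M$ and all sufficiently large $W$, the sequential liftings of $C$ cut $P_{\rm sub}(H)$ down to the convex hull of its tours, an affine copy of the integer hull of $X$.*

*(b) For all $n$ and $W$ there are a digraph $H$, of size polynomial in $n$ and $W$, and a cycle $C$ with the following property. The optimal value of any $n$-node ATS problem with costs in $\{0,\dots,W\}$ equals the minimum of a corresponding linear function over the points of $P_{\rm sub}(H)$ that satisfy the sequential liftings of $C$.*

**Proof.** (a) The integer hull is cut out of $X$ by finitely many inequalities $cy\ge c_0$ with integer data. Adding a multiple of the sum of the equations makes all these data positive.

(b) Use variables $u_{it}$, meaning that node $i$ has position $t$ modulo $n$, and $v_{ijt}$, meaning that arc $(i,j)$ is used at step $t$. Impose the assignment equations on $u$, together with
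$$\sum_{j\ne i}v_{ijt}+\sum_{l\ne i}u_{lt}=1,\qquad \sum_{i\ne j}v_{ijt}+\sum_{l\ne j}u_{l,t+1}=1.$$
Give $v_{ijt}$ the cost of $(i,j)$. Apply Theorem 4.1 with $nW$ in place of $W$, and with $c_0$ equal to the optimal value. If that value is 0, no inequality is needed. $\square$

The theorem also transfers lower bounds. A *sum-of-squares derivation* of $\alpha x\le\alpha_0$ of degree $d$ is an identity
$$\alpha_0-\alpha x=\sigma_0+\sum_g\sigma_g\,g+\sum_f p_f\,f$$
in which every term has degree at most $d$. Here $g$ ranges over the slacks of the inequalities defining $P_{\rm sub}$, and $f$ over the degree equations and the polynomials $x_a^2-x_a$. The $\sigma$'s are sums of squares, and the $p_f$ are arbitrary polynomials. A *refutation* of a system is such a representation of $-1$ in terms of its constraints.

**Corollary 4.3** *For infinitely many $n$, the ATS polytope on $n$ nodes has a facet defining, sequentially lifted cycle inequality whose sum-of-squares derivations all have degree $\Omega(n)$.*

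**Proof.** Grigoriev [9] proved that Tseitin systems on expanders need refutations of degree $\Omega(t)$. Such a system consists of $t$ jointly unsatisfiable parity equations in 0-1 variables. Each equation has the same constant number, at least 3, of variables, and each variable occurs in two equations.

Introduce a column $y_{v\tau}$ for each equation $v$ and each satisfying assignment $\tau$ of its variables. Require $\sum_\tau y_{v\tau}=1$. For each variable $e$, shared by equations $u$ and $v$, require
$$\sum_{\tau:\tau_e=1}y_{u\tau}+\sum_{\tau:\tau_e=0}y_{v\tau}=1.$$
Then $\mu=O(t)$. The polytope $X$ has no integer point, but it contains the strictly positive uniform point. Theorem 4.1, with $W=c_0=1$ and $c=0$, gives a sequential lifting $\alpha x\le\alpha_0$ on $\Theta(t)$ nodes such that $\alpha\xi(y)-\alpha_0-1\ge0$ on $X$. It defines a facet by Theorem 1.1.

Substitute $x=\xi(y)$ in a derivation of degree $d$, and add $\alpha\xi(y)-\alpha_0-1$ to both sides. The left side becomes $-1$. By Farkas' lemma, an affine function that is nonnegative on $X$ is, modulo $My=\mathbf 1$, a nonnegative combination of $1$ and the $y_j$. Also $y_j\equiv y_j^2$. The degree equations become combinations of the equations $My=\mathbf 1$, and $x_a^2-x_a$ becomes $0$ or $y_j^2-y_j$. So we obtain a refutation of the set partitioning system of degree $O(d)$.

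Now replace $y_{v\tau}$ by the indicator polynomial of $\tau$. Each equation of the set partitioning system then follows in bounded degree from at most two parity equations and the 0-1 conditions. This refutes the Tseitin system in degree $O(d)$, so $d=\Omega(t)$. $\square$

## 5 Points That Satisfy All Lifted Cycle Inequalities

We now replace nodes by cliques instead of paths. Let $n:=|N|$, and replace each node $i$ by a *clique* $K_i$ of $m$ clones. For $x\in P_{\rm sub}$ define
$$x^m_{uv}:=\begin{cases}1/m&\text{if }u,v\in K_i,\ u\ne v,\\ x_{ij}/m^2&\text{if }u\in K_i,\ v\in K_j,\ i\ne j.\end{cases}$$
Let $\varepsilon\le1$ be the least positive number among the values $x_{ij}$ and $x(\delta^+(T))-1$, $\emptyset\ne T\ne N$.

**Theorem 5.1** *If $m\ge10^6n^2/\varepsilon$, then $x^m$ lies in the subtour elimination polytope on $nm$ nodes and satisfies every lifting with integer coefficients, of every cycle. In particular, it satisfies all sequentially lifted cycle inequalities.*

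We first draw the consequence announced in the introduction.

**Corollary 5.2** *Over all nonnegative costs that satisfy the triangle inequality, the supremum of the integrality ratio of $P_{\rm sub}$ is unchanged by adding all sequentially lifted cycle inequalities. In particular, it remains at least 2.*

**Proof.** Let $x$ be an optimal point of $P_{\rm sub}$ for costs $c$. Give cost 0 to arcs within a clique, and cost $c_{ij}$ to arcs from $K_i$ to $K_j$. The triangle inequality is preserved, and shortcutting shows that the optimal tour value is unchanged. For large $m$, the point $x^m$ is feasible for the strengthened relaxation and costs $cx$. So the supremum does not decrease, and clearly it does not increase. The lower bound 2 for $P_{\rm sub}$ is due to Charikar, Goemans and Karloff [5]. $\square$

**Proof of Theorem 5.1.** Write $x^*:=x^m$. The degree equations are immediate. For a node set $S$, put $s_i:=|S\cap K_i|/m$. Then
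$$x^*(\delta^+(S))=\sum_i m\,s_i(1-s_i)+\sum_{i\ne j}x_{ij}\,s_i(1-s_j). \tag{2}$$
Let $S$ be nonempty and proper. If it splits no clique, (2) is a cut value of $x$. Each split clique contributes at least $1-1/m$ to the first sum, so two split cliques give at least 1. Suppose only $K_i$ is split, and let $T:=\{j:s_j=1\}$. The second sum is then
$$s_i\,x(\delta^+(T\cup\{i\}))+(1-s_i)\,x(\delta^+(T))\ \ge\ 1/m.$$
Thus $x^*$ lies in the subtour elimination polytope.

Suppose that $x^*$ violates an integer lifting $\alpha x\le|C|-1$ of a cycle $C$ on $S$. Every chord forms a path system with some $|C|-3$ arcs of $C$, so $\alpha\le2$. Let $Q_0$ and $Q_2$ be the sets of chords with coefficients 0 and 2. By the degree equations, the violation reads
$$x^*(Q_0)+\bigl(x^*(\delta^+(S))-1\bigr)<x^*(Q_2). \tag{3}$$

As shown in [3, Theorem 2.1], two chords of $Q_2$ cannot have four distinct ends that alternate on $C$. Indeed, they would form a path system with at least $|C|-4$ arcs of $C$. So the undirected graph underlying $Q_2$ is outerplanar, and
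$$|Q_2\cap\gamma(Z)|\le4|Z|\qquad\text{for all }Z\subseteq S. \tag{4}$$

Let $D$ be the digraph on $S$ of the arcs with $\alpha\ge1$. No Hamiltonian path of $D$ contains an arc of $Q_2$. We contradict this in four steps.

**Step 1: few nodes are exceptional.** All entries of $x^*$ are at most $1/m$. Hence (3) and (4) give $x^*(Q_0)+x^*(\delta^+(S))\le5n$, and the same holds with $\delta^-(S)$.

Call $u\in S$ *good* if, in $D$, it has at least $0.9m$ out-neighbours and at least $0.9m$ in-neighbours in its own clique. Otherwise call it *bad*. A node with too few out-neighbours is the tail of arcs of $Q_0\cup\delta^+(S)$ of total value at least $1/20$. The same reasoning applies to in-neighbours. So there are at most $200n$ bad nodes.

Call a clique *active* if it contains a good node. It then contains at least $0.9m-200n\ge m/2$ good nodes.

**Step 2: short chains extend to Hamiltonian paths.** A *chain* is a sequence of node-disjoint paths of $D$ such that:

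- the paths have at most $m/100$ nodes in total, and include all bad nodes;
- at each *junction* between consecutive paths, the last node of the first and the first node of the second are good nodes of the same clique;
- each active clique occurs at some junction.

We claim that every chain lies in a Hamiltonian path of $D$. For good nodes $u,v$ of one clique, at least $0.8m$ nodes $w$ of that clique have $(u,w),(w,v)\in D$. So we can bridge each junction with an unused node, which is necessarily good. At most $m/50$ nodes have now been used.

In each active clique choose one bridge. By the same count, we can insert unused nodes of that clique into the bridge until it has more than $m/5$ arcs. Now let $w$ be any unused node of the clique. At most $m/10$ arcs of the bridge have a tail that is not an in-neighbour of $w$, and at most $m/10$ have a head that is not an out-neighbour of $w$. So $w$ can be inserted as well. Repeating this proves the claim.

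Consequently, *no chain contains an arc of $Q_2$*.

**Step 3: $Q_2$ is small.** We find a set $Z$ with $|Z|\le610n^2$ and $Q_2\subseteq\gamma(Z)$. If there are no good nodes, take $Z=S$.

Otherwise, delete from $C$ one arc and all bad nodes. This leaves at most $201n$ paths, called *runs*, which we lay out along a line. A *gap* is a subpath of a run whose two ends are distinct nodes of the same clique. Pairing consecutive occurrences within runs gives each active clique at least $(m/2-201n)/2\ge2n$ node-disjoint candidate gaps.

We can choose two gaps for each active clique so that all are node-disjoint. Among the candidates of cliques that still need a gap, repeatedly take one that ends first, and discard those that meet it. Each choice removes at most one candidate from each such clique, and at most $2n$ choices are made.

Deleting these gaps from the runs leaves at most $203n$ paths. Scan each of them from its first node. Go from the current node to the last node of that path in the same clique, choose the portion traversed as a further gap if it has an arc, and resume at the next node. A scan takes at most $n$ such steps.

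Let $Z$ consist of the nodes of $S$ that are not interior to a chosen gap. Then
$$|Z|\le200n+4n+406n^2\le610n^2.$$
Deleting from $C$ the arcs and interior nodes of all chosen gaps leaves a cyclic sequence of paths covering $Z$. The gaps have become its junctions, and each active clique has at least two of them.

Suppose that $(u,v)\in Q_2$ and $v\notin Z$. If $u\in Z$, cut the cyclic sequence just after $u$ and append $v$ to the last path. If $u\notin Z$, cut the sequence at a junction in the clique of $u$, and append $(u,v)$ as a new path. Either way we obtain a chain containing $(u,v)$, which is impossible. The case $u\notin Z$, $v\in Z$ is symmetric. Hence $Q_2\subseteq\gamma(Z)$.

**Step 4: a chain through an arc of $Q_2$.** By (4) and Step 3, $x^*(Q_2)\le2440n^2/m<\varepsilon/400$. So (3) gives
$$x^*(Q_0)<\varepsilon/400,\qquad x^*(\delta^+(S))<1+\varepsilon/400. \tag{5}$$

By (2) and (5), at most one clique is split, and such a clique has $1$ or $m-1$ nodes in $S$. Let $T:=\{i:s_i\ge1-1/m\}$, which is nonempty since $|S|\ge2$. If $T\ne N$, the second sum in (2) is at least $(1-1/m)\,x(\delta^+(T))$. Then no clique is split, and $x(\delta^+(T))=1$ by the definition of $\varepsilon$. Thus in every case $S$ is the union of the cliques indexed by $T$, less at most one node.

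The first bound in (5) now has two consequences. First, there are no bad nodes, since a bad node would meet arcs of $Q_0$ of total value at least $0.1-2/m$. Second, if $i,j\in T$ and $x_{ij}>0$, then fewer than $m^2/400$ arcs from $K_i$ to $K_j$ lie in $Q_0$.

Let $G_T$ be the support digraph of $x$ restricted to $T$. We claim that $G_T$ has a walk through all its nodes, and that this walk can be required to use any one prescribed arc. If $T=N$, this follows from strong connectivity.

Otherwise, let $T_1,\dots,T_l$ be the strong components of $G_T$ in topological order. The component $T_1$ receives flow only from outside $T$, so it takes the whole unit entering $T$. For $j<l$, the set $U=T_1\cup\dots\cup T_j$ therefore receives exactly one unit, and so it sends exactly one unit. The component $T_{j+1}$ receives at least one unit, all of it from $U$. Hence every support arc leaving $U$ enters $T_{j+1}$. So consecutive components are joined by an arc, and no arc skips a component. This proves the claim. By concatenating shortest paths, the walk can be chosen with at most $2n^2$ arcs.

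By (3), some $(a,b)\in Q_2$ has $x^*_{ab}>0$. It either lies within a clique or corresponds to an arc of $G_T$. In the second case, prescribe that arc for the walk.

Represent the arcs of the walk by node-disjoint arcs of $D$ between the corresponding cliques. Use $(a,b)$ once for the prescribed arc, if there is one, and otherwise avoid $a$ and $b$. This can be done greedily, since at each choice at most $m^2/400+(4n^2+5)m<m^2$ arcs are unavailable. Add an unused node of the first clique as an initial path, and one of the last clique as a final path. If $(a,b)$ lies within a clique, insert it as a further path at a junction in that clique.

The result is a chain containing $(a,b)$, contrary to Step 2. $\square$

Shrinking the cliques of $x^m$ recovers $x$, so this argument does not apply to clique liftings. Whether Corollary 5.2 extends to them, or to simultaneous liftings with fractional coefficients, is left open.
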